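# Federated Maximum-Likelihood Inverse Reinforcement Learning in a Near-Optimal Number of Rounds via a Learned Proxy Expert

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated inverse reinforcement learning (IRL) fits one reward function to demonstrations held by $N$ clients. For nonlinear rewards, the theorem of Jiang et al. bounds the squared likelihood gradient after $M$ rounds of $T$ local steps by a quantity of order at least $1/M$. The same term appears in the best guarantees for heterogeneous federated bi-level optimization. We improve on this rate by letting the server train a second policy, a proxy expert, which replaces the demonstrations between aggregations. The resulting algorithm attains $\mathcal O(M^{-3/2}+M^{-1}T^{-1/2}+(NMT)^{-2/3})$. It needs no ergodicity, no similarity between clients, and no bound on the number of states. Each client uploads two parameter-sized vectors per round. Accuracy $\epsilon$ therefore takes $\mathcal O(\epsilon^{-2/3})$ rounds instead of $\mathcal O(\epsilon^{-1})$. We prove that this round complexity is optimal, up to a logarithmic factor, among randomized first-order protocols with polynomially many local queries.**

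***Index Terms*—Inverse Reinforcement Learning, Federated Learning, Bi-Level Optimization, Communication Complexity**

## I. Introduction

Inverse reinforcement learning (IRL) explains observed behavior by a reward function under which that behavior is optimal. Maximum-likelihood IRL [2] poses this as a bi-level problem. The lower level computes an entropy-regularized optimal policy, and the upper level adjusts the reward to make the demonstrations likely under that policy. When the demonstrations belong to separate clients, every use of the pooled data costs a communication round.

Jiang, Hong, Imani, Bastian and Lan [1] introduced F-ML-IRL for this setting. With $M$ rounds, $T$ local steps and a step-size exponent $\sigma\in(0,1)$, their Theorem 1 states an average log-policy error of

$$\mathcal O\big(M^{-1}\gamma^{T-1}+M^{-\sigma}T^{1-\sigma}\big)\tag{1}$$

and an average squared likelihood gradient of

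$$\mathcal O\big(M^{-1}+(MT)^{-\sigma}+M^{-1-\sigma}T^{1-\sigma}\big).\tag{2}$$

Their analysis assumes ergodicity, its constants grow polynomially with the number of states, and it shows no gain from additional clients. Moreover, (2) can hold only for $\sigma\le 1/2$, as we show in Section V.

No amount of local work reduces the term $M^{-1}$ in (2). General federated methods improve this term when the clients' Hessians are similar [10], [11], but experts of different skill need not satisfy such a condition.

In IRL, the missing similarity can be learned. Our server predicts changes of the pooled gradient using trajectories of a proxy policy. When a prediction is wrong, the clients' reply gives a direction in which the proxy's own likelihood increases. That likelihood starts at $-\log|\mathcal A|/(1-\gamma)$ and never exceeds zero. The squared prediction errors therefore have a bounded sum, apart from sampling noise, and the server can move much farther in each round.

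The contributions are as follows.

- We propose Proxy-Expert F-ML-IRL (PE-IRL). As in [1], it uses exact Bellman expectations and sampled trajectories, and demonstrations stay on the clients.
- We prove a squared-gradient rate of $\mathcal O(M^{-3/2}+M^{-1}T^{-1/2}+(NMT)^{-2/3})$ and a log-policy error of $\mathcal O(M^{-1/2}T^{-3/4})$ at every iterate. These improve (1) and (2) for every $\sigma\le1/2$.
- We prove a lower bound of $\Omega((M\log(2NMT))^{-3/2})$ for randomized first-order protocols, even when they know the dynamics and the reward model.

Section II reviews earlier work, and Section III describes the algorithm. Section IV proves both bounds. Section V compares them with previous guarantees, and Section VI concludes.

## II. Background and Related Works

### A. Centralized IRL

Consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,\mathcal P,\eta,\gamma)$ with a standard Borel state space, finitely many actions, initial law $\eta$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. All functions on $\mathcal S\times\mathcal A$ below are bounded and measurable, and $\|f\|_\infty=\sup_{s,a}\|f(s,a)\|$.

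A function $Q$ defines the policy $\pi^Q(a|s)\propto e^{Q(s,a)}$. A reward $u$ defines the soft Bellman backup

$$(\mathcal B_uQ)(s,a)=u(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}\log\sum_{a'}e^{Q(s',a')}.$$

We use the following standard facts [3]. The map $\mathcal B_u$ is a $\gamma$-contraction in $\|\cdot\|_\infty$, with fixed point $Q_u^*$. If $V_u(s)=\log\sum_a e^{Q^*_u(s,a)}$, then

$$W(u):=\mathbb E_{s\sim\eta}V_u(s)=\max_\pi\mathbb E_\pi\sum_{t\ge0}\gamma^t\big(u(s_t,a_t)+\mathcal H(\pi(\cdot|s_t))\big),\tag{3}$$

where $\mathcal H$ is entropy. The policy $\pi_u:=\pi^{Q_u^*}$ attains the maximum.

Zeng et al. [2], [4] reach squared gradient $\epsilon$ in $\mathcal O(\epsilon^{-2})$ centralized iterations. For linear rewards, [5] gives model-free guarantees and [6] gives fast statistical rates. For bi-level reinforcement learning, [7] obtains $\widetilde{\mathcal O}(\epsilon^{-2})$ samples including critic training, a cost that neither [1] nor this paper models.

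### B. Federated Learning

SCAFFOLD [8] corrects local gradients by a periodically refreshed global gradient. With variance reduction, STEM [9] needs $\widetilde{\mathcal O}(\epsilon^{-1})$ rounds and $\widetilde{\mathcal O}(\epsilon^{-3/2})$ samples. The closest methods to ours are BVR-L-SGD [10] and CE-LSGD [11], whose rates have the form

$$\zeta M^{-1}+M^{-1}T^{-1/2}+(NMT)^{-2/3}.\tag{4}$$

Here $\zeta$ bounds the differences between client Hessians. We adopt their design, in which all clients refresh a gradient estimate and one machine then takes the local steps. Optimization with a given proxy objective of similar curvature is studied in [12], [13].

Our proxy is instead trained during the run, and in effect it replaces $\zeta$ by $M^{-1/2}$. Correcting a synthetic distribution on the queries that it answers badly is the idea behind private multiplicative weights [14]. Learning a curvature model from gradient differences appears in online quasi-Newton methods [15].

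### C. Federated IRL

Besides [1], distributed IRL has been studied over peer-to-peer networks [16]. Millard and Baheri [17] fuse linear rewards in a single round and bound the result by the clients' individual estimation errors. We know of no earlier $o(1/M)$ stationarity guarantee for nonlinear rewards and arbitrary experts.

### D. Federated Bi-level Optimization

For strongly convex lower levels, FedNest [18] needs $\mathcal O(\epsilon^{-2})$ rounds, while SimFBO [19] and FedBiOAcc [20] need $\mathcal O(\epsilon^{-1})$. Lower bounds such as those of [11] treat the local objectives as black boxes. They do not cover IRL, where the reward model is public and only the demonstration distribution is unknown.

## III. Federated IRL with a Proxy Expert

### A. Problem Statement

Client $i\in\{1,\dots,N\}$ can sample trajectories $\tau=(s_t,a_t)_{t\ge0}$ from a distribution $\mathcal D_i$. For a scalar- or vector-valued $f$, write

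$$\tau[f]=\sum_{t\ge0}\gamma^tf(s_t,a_t),\qquad \mu[f]=\frac1N\sum_i\mathbb E_{\tau\sim\mathcal D_i}\tau[f],\qquad \nu^Q[f]=\mathbb E_{\tau\sim\pi^Q}\tau[f].$$

Let $\nu_u=\nu^{Q_u^*}$. The reward model is $r_\theta$ with $\theta\in\mathbb R^d$, and we abbreviate the subscript $r_\theta$ to $\theta$. The problem of [1] is

$$\max_\theta\ L(\theta)=\frac1N\sum_{i=1}^Nl_i(\theta),\qquad l_i(\theta)=\mathbb E_{\tau\sim\mathcal D_i}\,\tau[\log\pi_\theta].$$

The clients and the server can simulate policies, and the server can apply Bellman backups. If the server lacks these abilities, one client can take its role, at the price of twice as many exchanges.

### B. The Proposed PE-IRL Algorithm

An iterate is a pair $z=(\theta,Q)$. Its approximate likelihood gradient is $G(z)=(\mu-\nu^Q)[\nabla r_\theta]$.

To estimate differences, we use the random interpolation of Hessian-aided policy gradient [21]. Given $(f,Q)$ and $(f',Q')$, draw $\xi$ uniformly from $[0,1]$. Set $f^\xi=f+\xi(f'-f)$ and $Q^\xi=Q+\xi(Q'-Q)$, and draw $\tau\sim\pi^{Q^\xi}$. Define

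$$\begin{aligned}A(s,a)&=(Q'-Q)(s,a)-\sum_{a'}\pi^{Q^\xi}(a'|s)(Q'-Q)(s,a'),\\ Y&=\tau[f'-f]+\sum_{t\ge0}\gamma^tf^\xi(s_t,a_t)\sum_{j=0}^tA(s_j,a_j).\end{aligned}\tag{5}$$

We write $Y(z,z')$ when $f=\nabla r_\theta$ and $f'=\nabla r_{\theta'}$. With $\tau^E\sim\mathcal D_i$ and $\tau^A\sim\pi^Q$, client $i$ can form

$$\hat G_i(z)=\tau^E[\nabla r_\theta]-\tau^A[\nabla r_\theta],\qquad \hat D_i(z,z')=\tau^E[\nabla r_{\theta'}-\nabla r_\theta]-Y(z,z').$$

Every use of an estimator draws fresh samples. The symbol $\operatorname{avg}$ denotes the mean of $NT$ independent draws, $T$ from each client.

The algorithm has one parameter, a radius $\rho\in(0,1]$, and its step size is $\alpha=\rho/T$. The server keeps an auxiliary reward $u_m$ and an estimate $\tilde Q_m$ of $Q^*_{u_m}$. The proxy expert is $\pi^{\tilde Q_m}$, and $\tilde\tau$ denotes a trajectory drawn from it. The constants $L_r,L_g$ are those of Assumption 2 below.

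*1) Local Bi-Level Updates:* Starting from $z_{m,0}$ and a gradient estimate $g_{m,0}$, the server performs, for $k=0,\dots,T-1$,

$$\begin{aligned}\theta_{m,k+1}&=\theta_{m,k}+\alpha\,g_{m,k}/\|g_{m,k}\|,\\ Q_{m,k+1}&=\mathcal B_{\theta_{m,k+1}}Q_{m,k},\\ g_{m,k+1}&=g_{m,k}+\tilde\tau[\nabla r_{\theta_{m,k+1}}-\nabla r_{\theta_{m,k}}]-Y(z_{m,k},z_{m,k+1}),\end{aligned}\tag{6}$$

with $0/0=0$. This is a normalized SPIDER recursion [22] in which the proxy supplies the expert trajectories. Set $z_{m+1,0}=z_{m,T}$.

*2) Server-Side Dual Aggregation:* The first aggregate refreshes the gradient by the STORM rule [23]:

$$g_{m+1,0}=(1-\rho)g_{m,0}+\operatorname{avg}\big[\rho\hat G_i(z_{m+1,0})+(1-\rho)\hat D_i(z_{m,0},z_{m+1,0})\big].\tag{7}$$

The second aggregate trains the proxy. Define the features

$$\phi_{m,k}=\frac{\nabla r_{\theta_{m,k}}-\nabla r_{\theta_{m,0}}}{L_g\rho}.$$

Draw $J_m$ uniformly from $\{0,\dots,T-1\}$, independently of the past, and set

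$$\begin{aligned}\hat\Xi_m&=\operatorname{avg}\big[\tau^E[\phi_{m,J_m}]-\tilde\tau[\phi_{m,J_m}]\big],\\ u_{m+1}&=u_m+\frac{\langle\hat\Xi_m,\phi_{m,J_m}\rangle}{4H^3},\qquad \tilde Q_{m+1}=(\mathcal B_{u_{m+1}})^T\tilde Q_m.\end{aligned}\tag{8}$$

The reward $u_m$ need not belong to the model $\{r_\theta\}$. It can be stored as $3m$ vectors in $\mathbb R^d$.

**Algorithm 1: PE-IRL**

1. Given $\theta_{0,0}$, apply $\mathcal O(\log(2MT))$ backups to obtain $\|Q_{0,0}-Q^*_{\theta_{0,0}}\|_\infty\le\gamma H^2L_r\alpha$.
2. Set $u_0=0$, $\tilde Q_0\equiv\gamma H\log|\mathcal A|$ and $g_{0,0}=\operatorname{avg}\hat G_i(z_{0,0})$.
3. For $m=0,\dots,M-1$:
   - The server runs (6) and broadcasts $z_{m+1,0}$, $\theta_{m,J_m}$ and $\tilde Q_m$.
   - Each client returns its two sample means for (7) and (8).
   - The server applies (7) and (8).
4. Draw $z',z''$ independently and uniformly from $\{z_{m,k}:m<M,\ k<T\}$. Estimate $G$ at each with $MT$ draws of $\hat G_i$ per client. Return the pair $(\hat\theta,\hat Q)$ whose estimate has the smaller norm.

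Step 4 is a validation step in the manner of [24]. The algorithm uses $M+2$ exchanges. Each machine samples $\mathcal O(MT)$ trajectories, and the server performs $\mathcal O(MT)$ backups.

## IV. Theoretical Analysis

### A. Assumptions

**Assumption 1** (Demonstrations follow the dynamics). *Under the pooled law $\frac1N\sum_i\mathcal D_i$, we have $s_0\sim\eta$, and $s_{t+1}$ given $(s_t,a_t)$ has law $\mathcal P(\cdot|s_t,a_t)$.*

The experts may be suboptimal, history-dependent and unrelated to one another. This is the condition behind the gradient formula in [1, Eq. (10)]. Finite datasets can violate it [4], and Corollary 1 covers that case.

**Assumption 2** (Smooth reward model). *There are $L_r,L_g>0$ such that $\|\nabla r_\theta\|_\infty\le L_r$ and $\|\nabla r_\theta-\nabla r_{\theta'}\|_\infty\le L_g\|\theta-\theta'\|$ for all $\theta,\theta'$.*

This is Assumption 2 of [1]. Define

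$$\Delta=\sup L-L(\theta_{0,0}),\qquad\Gamma=2HL_r,\qquad\Lambda=2H^2L_g+4H^4L_r^2.$$

The gap $\Delta$ is finite because $L\le0$. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### B. Important Lemmas

**Lemma 1** (Difference estimator). *The estimator (5) satisfies $\mathbb EY=\nu^{Q'}[f']-\nu^Q[f]$ and*

$$\|Y\|\le H\|f'-f\|_\infty+2H^2\max\{\|f\|_\infty,\|f'\|_\infty\}\,\|Q'-Q\|_\infty.$$

*In particular,*

$$\|(\nu^{Q'}-\nu^Q)[f]\|\le2H^2\|f\|_\infty\|Q'-Q\|_\infty.\tag{9}$$

*Proof:* The bound on $Y$ follows from $|A|\le2\|Q'-Q\|_\infty$ and $\sum_t(t+1)\gamma^t=H^2$.

Relative to the uniform policy, the first $t+1$ state-action pairs have density $\prod_{j\le t}|\mathcal A|\pi^{Q^\xi}(a_j|s_j)$. Its logarithmic derivative in $\xi$ is $\sum_{j\le t}A(s_j,a_j)$. The same bounds justify termwise differentiation, so $\mathbb E[Y|\xi]=\frac{d}{d\xi}\nu^{Q^\xi}[f^\xi]$. Integrate over $\xi$. ∎

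**Lemma 2** (Likelihood of a general reward). *Let $F(u)=\mu[u]-W(u)$.*

*(a) $\|Q_u^*-Q_{u'}^*\|_\infty\le H\|u-u'\|_\infty$ and $\|\log\pi^Q-\log\pi^{Q'}\|_\infty\le2\|Q-Q'\|_\infty$.*

*(b) $|F(u+f)-F(u)-(\mu-\nu_u)[f]|\le2H^3\|f\|_\infty^2$.*

*(c) Under Assumption 2, $\nabla_\theta F(r_\theta)=(\mu-\nu_\theta)[\nabla r_\theta]$, and this gradient is $\Lambda$-Lipschitz.*

*(d) Under Assumption 1, $F(u)=\mu[\log\pi_u]\le0$. Hence $L(\theta)=F(r_\theta)$ and $F(0)=-H\log|\mathcal A|$.*

*Proof:* Part (a) follows from contraction and from the fact that log-sum-exp is 1-Lipschitz in the supremum norm.

For (b), inserting $\pi_u$ and $\pi_{u+f}$ in (3) gives

$$\nu_u[f]\le W(u+f)-W(u)\le\nu_{u+f}[f].$$

By (9) and (a), the two ends differ by at most $2H^3\|f\|_\infty^2$.

For (c), apply (b) to $f=r_{\theta'}-r_\theta$, which equals $\langle\nabla r_\theta,\theta'-\theta\rangle$ up to a uniform error $L_g\|\theta'-\theta\|^2/2$. This gives the gradient. By Lemma 1 and (a), its Lipschitz constant is at most $2HL_g+2H^3L_r^2\le\Lambda$.

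For (d), we have $\log\pi_u(a|s)=u(s,a)+\gamma\mathbb E_{s'}V_u(s')-V_u(s)$. Under Assumption 1, the value terms telescope in expectation to $-W(u)$. Finally, the optimal policy for the zero reward is uniform. ∎

### C. Main Convergence Result

**Theorem 1.** *Under Assumptions 1–2, for any $N,M,T\ge1$, run Algorithm 1 with*

$$\rho=\min\big\{M^{-1/4},\ M^{-1/2}T^{1/4},\ M^{-2/3}(NT)^{1/3}\big\}.\tag{10}$$

*(i) For the policy estimate, every iterate, including the output, satisfies*

$$\|\log\pi^{Q_{m,k}}-\log\pi_{\theta_{m,k}}\|_\infty\le\frac{2H^2L_r}{M^{1/2}T^{3/4}}.$$

*(ii) For the reward parameter, with $C_*=\Delta+4\Gamma+10\Lambda+6H^2L_g\sqrt{\log|\mathcal A|}$,*

$$\mathbb E\|\nabla L(\hat\theta)\|^2\le4C_*^2\max\left\{\frac1{M^{3/2}},\ \frac1{M\sqrt T},\ \frac1{(NMT)^{2/3}}\right\}.$$

**Remarks:** Squared gradient $\epsilon$ is reached with $M=\mathcal O(\epsilon^{-2/3})$ rounds and $MT=\mathcal O(\epsilon^{-4/3}+\epsilon^{-3/2}/N)$ trajectories per machine. For any $N\le\epsilon^{-1/2}$, the full linear speedup $MT=\mathcal O(\epsilon^{-3/2}/N)$ is available with $M=\mathcal O(\epsilon^{-2/3}+N\epsilon^{-1/2})$. Part (ii) concerns the selected output, whereas (2) concerns a uniformly chosen aggregated iterate.

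We first control the policy (Lemma 3), then the proxy (Lemma 4) and the gradient estimate (Lemma 5). An ascent argument completes the proof.

*1) Convergence of the Policy Estimate:*

**Lemma 3** (Tracking). *At every step,*

$$\|Q_{m,k}-Q^*_{\theta_{m,k}}\|_\infty\le\gamma H^2L_r\alpha,\qquad\|Q_{m,k+1}-Q_{m,k}\|_\infty\le2H^2L_r\alpha.$$

*Consequently,*

$$\|G(z_{m,k})-\nabla L(\theta_{m,k})\|\le\frac{\Lambda\alpha}2,\qquad\|g_{m,k+1}-g_{m,k}\|\le\Lambda\alpha,\qquad\|\hat D_i(z_{m,0},z_{m+1,0})\|\le\Lambda\rho.$$

*Proof:* The first bound holds initially. If it holds at $(m,k)$, Lemma 2(a) gives

$$\|Q_{m,k}-Q^*_{\theta_{m,k+1}}\|_\infty\le(\gamma H+1)HL_r\alpha=H^2L_r\alpha.$$

Contraction gives the first bound at the next step, and the triangle inequality gives the second.

By (9), the bias of $G$ is at most $2H^4L_r^2\alpha$. By Lemma 1, the increment of $g$ is at most $(2HL_g+4H^4L_r^2)\alpha$. Over a whole round, the bounds on the changes of $\theta$ and $Q$ are multiplied by $T$, which gives the bound on $\hat D_i$. ∎

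Part (i) follows from Lemma 2(a) and $\alpha\le M^{-1/2}T^{-3/4}$.

*2) Convergence of the Reward Parameter:* Sums over $m,k$ below range over $0\le m<M$ and $0\le k<T$.

**Step 1:** We bound the prediction error $\Xi_{m,k}=(\mu-\nu^{\tilde Q_m})[\phi_{m,k}]$ along the path that the server actually takes.

**Lemma 4** (The proxy learns).

$$\frac1{MT}\sum_{m,k}\|\Xi_{m,k}\|_{L^2}\le H^2\left(3\sqrt{\frac{\log|\mathcal A|}M}+\frac4{\sqrt T}\right).$$

*Proof:* Since $\|\theta_{m,k}-\theta_{m,0}\|\le\rho$, we have $\|\phi_{m,k}\|_\infty\le1$. Thus $\|\hat\Xi_m\|\le2H$ and $\|u_{m+1}-u_m\|_\infty\le1/(2H^2)$.

The error $\tilde e_m=\|\tilde Q_m-Q^*_{u_m}\|_\infty$ satisfies $\tilde e_0=0$ and $\tilde e_{m+1}\le\gamma^T(\tilde e_m+1/(2H))$. Because $1-\gamma^T\ge T\gamma^T/H$,

$$\tilde e_m\le\frac{\gamma^T}{2H(1-\gamma^T)}\le\frac1{2T}.$$

Let $\Xi^*_{m,k}=(\mu-\nu_{u_m})[\phi_{m,k}]$. By (9), $\|\Xi_{m,k}-\Xi^*_{m,k}\|\le H^2/T$.

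Condition on everything that precedes the clients' draws in round $m$, including $J_m$. Then $\hat\Xi_m$ has mean $\Xi_{m,J_m}$ and variance at most $4H^2/(NT)$. Therefore

$$\mathbb E\|\hat\Xi_m-\Xi^*_{m,J_m}\|^2\le\frac{4H^2}{NT}+\frac{H^4}{T^2}\le\frac{5H^4}T.$$

Applying Lemma 2(b) to the update (8) gives

$$\begin{aligned}F(u_{m+1})-F(u_m)&\ge\frac{\langle\hat\Xi_m,\Xi^*_{m,J_m}\rangle}{4H^3}-\frac{\|\hat\Xi_m\|^2}{8H^3}\\&=\frac{\|\Xi^*_{m,J_m}\|^2-\|\hat\Xi_m-\Xi^*_{m,J_m}\|^2}{8H^3}.\end{aligned}$$

By Lemma 2(d), the left sides sum to at most $H\log|\mathcal A|$. Since $J_m$ is uniform and independent of the local path,

$$\frac1{MT}\sum_{m,k}\mathbb E\|\Xi^*_{m,k}\|^2\le\frac{8H^4\log|\mathcal A|}M+\frac{5H^4}T.$$

Apply the Cauchy–Schwarz inequality and add the bias $H^2/T$. ∎

**Step 2:** We combine the proxy error with the sampling errors.

**Lemma 5** (Gradient error).

$$\begin{aligned}\frac1{MT}\sum_{m,k}\|g_{m,k}-\nabla L(\theta_{m,k})\|_{L^2}\le{}&\frac\Gamma{M\rho}+(\Gamma+\Lambda)\sqrt{\frac\rho{NT}}\\&+3H^2L_g\rho\sqrt{\frac{\log|\mathcal A|}M}+\frac{7\Lambda\rho}{2\sqrt T}.\end{aligned}$$

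*Proof:* Let $\varepsilon_m=g_{m,0}-G(z_{m,0})$. The average in (7) has conditional mean $G(z_{m+1,0})-(1-\rho)G(z_{m,0})$. Each of its draws has norm at most $(\Gamma+\Lambda)\rho$.

Hence $\varepsilon_{m+1}-(1-\rho)\varepsilon_m$ is a martingale difference with second moment at most $(\Gamma+\Lambda)^2\rho^2/(NT)$. Also $\|\varepsilon_0\|_{L^2}\le\Gamma$. Orthogonality and $\sum_j(1-\rho)^{2j}\le1/\rho$ give

$$\|\varepsilon_m\|_{L^2}\le(1-\rho)^m\Gamma+(\Gamma+\Lambda)\sqrt{\rho/(NT)}.\tag{11}$$

In (6), $z_{m,k+1}$ is determined before the new trajectories are drawn. By Lemma 1, the conditional mean of $g_{m,k+1}-g_{m,k}$ is therefore

$$G(z_{m,k+1})-G(z_{m,k})-(\mu-\nu^{\tilde Q_m})[\nabla r_{\theta_{m,k+1}}-\nabla r_{\theta_{m,k}}].$$

Summing within the round yields

$$g_{m,k}-G(z_{m,k})=\varepsilon_m-L_g\rho\,\Xi_{m,k}+S_{m,k},$$

where $S_{m,k}$ is a martingale in $k$. Lemma 3 gives $\|S_{m,k}\|_{L^2}\le\Lambda\alpha\sqrt T=\Lambda\rho/\sqrt T$.

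Add the bias $\Lambda\alpha/2$ from Lemma 3 and average. The claim follows from (11), Lemma 4 and $4H^2L_g\le2\Lambda$. ∎

**Step 3:** For any vectors $v,g$, we have $\langle v,g/\|g\|\rangle\ge\|v\|-2\|g-v\|$. This is the usual inequality for normalized steps [25], and it also holds for $g=0$. Smoothness then gives

$$L(\theta_{m,k+1})-L(\theta_{m,k})\ge\alpha\|\nabla L(\theta_{m,k})\|-2\alpha\|g_{m,k}-\nabla L(\theta_{m,k})\|-\frac{\Lambda\alpha^2}2.$$

Let $\bar X=\frac1{MT}\sum_{m,k}\|\nabla L(\theta_{m,k})\|$. Sum this inequality, divide by $MT\alpha=M\rho$, and apply Minkowski's inequality and Lemma 5:

$$\|\bar X\|_{L^2}\le\mathcal E:=\frac{\Delta+2\Gamma}{M\rho}+6H^2L_g\rho\sqrt{\frac{\log|\mathcal A|}M}+\frac{8\Lambda\rho}{\sqrt T}+2(\Gamma+\Lambda)\sqrt{\frac\rho{NT}}.$$

Let $X',X''$ be the true gradient norms at the two candidates in step 4 of the algorithm. Given the run, they are independent with mean $\bar X$. Thus

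$$\mathbb E\min\{X',X''\}^2\le\mathbb E[X'X'']=\mathbb E\bar X^2.$$

Each validation estimate is within $\Gamma/\sqrt{NMT}+\Lambda\alpha/2$ of the true gradient in $L^2$. The selected gradient norm exceeds $\min\{X',X''\}$ by at most the sum of the two estimation errors. Since $\rho\ge1/M$,

$$\|\nabla L(\hat\theta)\|_{L^2}\le\mathcal E+\frac{2\Gamma}{\sqrt{NMT}}+\Lambda\alpha\le2\mathcal E.$$

By (10), each of $\rho/\sqrt M$, $\rho/\sqrt T$ and $\sqrt{\rho/(NT)}$ is at most $1/(M\rho)$. Hence $\mathcal E\le C_*/(M\rho)$. The maximum in part (ii) equals $(M\rho)^{-2}$, which proves Theorem 1. ∎

For arbitrary datasets, [1, Eq. (10)] is the gradient of the surrogate likelihood $F(r_\theta)$ of [4]. The result extends to this objective.

**Corollary 1.** *Let $\mathcal S$ be finite and drop Assumption 1. Put $L(\theta)=F(r_\theta)$ and suppose $\Delta<\infty$. Generate $\tilde\tau$ by drawing state-action pairs independently with probabilities proportional to $e^{u_m}$. Then Theorem 1 holds with $\log(|\mathcal S||\mathcal A|)$ in place of $\log|\mathcal A|$.*

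*Proof:* With this definition of $L$, only Lemma 4 uses Assumption 1. The new proxy is the optimal policy for $u_m$ in the one-state MDP whose action set is $\mathcal S\times\mathcal A$. Every dataset satisfies Assumption 1 in that MDP, so the proof of Lemma 4 applies there. ∎

### D. Optimality of the Number of Rounds

In an *$(M,T)$ first-order protocol*, all parties know the MDP and the reward model, share randomness, and have unlimited computation. In each of $M$ rounds, every client makes up to $T$ adaptive queries to its data, after which all information is shared.

A query of client $i$ is a pair of parameters. At both parameters it returns the exact values of $l_i$ and $\nabla l_i$, together with $\tau[\nabla r_\theta]$ for one fresh $\tau\sim\mathcal D_i$. Demonstrations are accessible in no other way.

F-ML-IRL is such a protocol. Algorithm 1 is a $(2M+1,2T)$ protocol once its validation step is spread over $M$ rounds.

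**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $N\ge2$, $M,T\ge1$ and $\gamma\in(0,1)$, there are a finite two-action MDP, ergodic under every policy, and a reward model satisfying Assumption 2 with $L_r=L_g=1$, such that every $(M,T)$ first-order protocol has*

$$\mathbb E\|\nabla L(\hat\theta)\|^2\ge\frac{cH^2}{(M\log(2NMT))^{3/2}}$$

*for some experts satisfying Assumption 1 and $L(0)\ge-5H$.*

Thus $\Omega(\epsilon^{-2/3}/\log(1/\epsilon))$ rounds are necessary whenever $N$ and $T$ are polynomial in $1/\epsilon$.

We build on chain constructions for stationary points [26] and on the device of splitting a chain between machines [27]. Since the reward model is public, our chain is a path in a binary tree that only the experts' actions identify. Below, $C$ denotes absolute constants.

**Step 1: A function with a hidden path.** Put $\ell=\lceil\log_2(18NMT)\rceil$ and $K=2M\ell$. The nodes of level $k\in\{1,\dots,K\}$ are the strings $v\in\{0,1\}^k$. Let $\mathcal V$ be the set of all nodes, and let $v^-$ be the parent of $v$.

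The variable is $x=(x_0,x_1,\dots,x_K)$, with a scalar clock $x_0$ and blocks $x_k\in\mathbb R^{2^k}$. Let $e_v$ be the coordinate vector of a level-$k$ node. Define

$$w(p)=(1+p^2)^{1/8},\qquad y_k=\frac{x_k}{w(x_0-k)},\qquad q_v=\|y_k-e_v\|^2,\qquad q_\emptyset=0.$$

The stretching by $w$ is what will keep the reward gradient bounded.

Let $\chi$ vanish on $(-\infty,0]$ and have derivative $\chi'(p)=3j^2-2j^3$, where $j=(1-|p-1|)_+$. Then $\chi$ is $C^2$ and rises from $0$ to $1$ on $[0,2]$. It satisfies

$$\chi(1)=\tfrac12,\qquad\sum_{k\in\mathbb Z}\chi'(p-k)=1,\qquad(\chi')^2\le3\chi.$$

The last inequality follows by integrating $2\chi'\chi''\le3\chi'$.

For $q,q'\ge0$, put $\psi(q)=(1-2q)_+^3$ and $\Psi(q,q')=\psi(q)e^{-q'}+e^{-q}\psi(q')$. Then

$$0\le\Psi\le2,\qquad-\partial_q\Psi\ge\Psi,\qquad-\partial_{q'}\Psi\ge\Psi,\qquad2-\Psi\le7(q+q').\tag{12}$$

For a level-$k$ node, set $h_v(x)=\chi(x_0-k)\Psi(q_{v^-},q_v)$. Call $v$ *active* at $x$ if $\min\{q_{v^-},q_v\}<1/2$. At most one node per level has $q_v<1/2$, so at most three nodes per level are active. If $v$ is inactive, then $h_v$ and its first two derivatives vanish at $x$.

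Let $\bar\chi(p)=\int_{-\infty}^p\chi$. Define $U_0$ by $U_0(0)=0$ and $U_0'(p)=2\sum_{k\le0}\chi'(p-k)-1$. For a leaf $b$ with prefixes $b_1,\dots,b_K$, set

$$U(x)=U_0(x_0)-\sum_{k=1}^K\bar\chi\big(\|x_k\|-2w(x_0-k)\big),\qquad\Phi_b=U+\sum_{k=1}^Kh_{b_k}.$$

We have $U\le2$, because $|U_0'|\le1$, with $U_0'=1$ on $(-\infty,1]$ and $U_0'=-1$ on $[2,\infty)$.

**Lemma 6** (No early stationary point). *There is an absolute $c_0>0$ such that $\|\nabla\Phi_b(x)\|\ge c_0$ whenever the leaf $b$ is inactive at $x$.*

*Proof:* Suppose $\delta=\|\nabla\Phi_b(x)\|$ is below a sufficiently small absolute constant. Let $w_k,w_k',\chi_k,\chi_k'$ denote values at $x_0-k$. Write $q_k=q_{b_k}$, with $q_k=0$ for $k\le0$. Put $\Psi_k=\Psi(q_{k-1},q_k)$ for $k\le K$, and $\Psi_k=0$ for $k>K$.

For $1\le k\le K$, let $\beta_k=\chi(\|x_k\|-2w_k)$. By (12),

$$\nabla_{x_k}\Phi_b=-\frac{2B_k}{w_k}(y_k-e_{b_k})-\beta_k\frac{y_k}{\|y_k\|}\quad\text{for some }B_k\ge\chi_k\Psi_k+\chi_{k+1}\Psi_{k+1}.$$

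If $\beta_k>0$, then $\|y_k\|>2$. The two vectors on the right therefore have nonnegative inner product, and neither is longer than their sum. It follows that $\sum_k\beta_k^2\le\delta^2$ and $2B_k\sqrt{q_k}\le w_k\delta$.

Since $\beta_k<1/2$ and $w_k\ge1$, we get $\|y_k\|\le3$ and $q_k\le16$. Hence, for every integer $k\le K$,

$$(\chi_k\Psi_k+\chi_{k+1}\Psi_{k+1})\,q_k\le2w_k\delta.\tag{13}$$

Now differentiate $\Phi_b$ along $(1,w_1'y_1,\dots,w_K'y_K)$. This direction leaves every $y_k$ fixed to first order. Its norm is at most $C$, because $\sum_k(w_k')^2\le C$. The derivative equals

$$-1+\sum_{k\in\mathbb Z}\chi_k'\Psi_k-\sum_{k=1}^K\beta_kw_k'(\|y_k\|-2).$$

The last sum is at most $C\delta$ in absolute value, by Cauchy–Schwarz. With $j=\lfloor x_0\rfloor-1$, only $\chi_j'$ and $\chi_{j+1}'$ can be nonzero, and they sum to one. Thus

$$|\chi_j'\Psi_j+\chi_{j+1}'\Psi_{j+1}-1|\le C\delta.\tag{14}$$

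Some $k\in\{j,j+1\}$ therefore has $\chi_k'\Psi_k\ge1/4$. This forces $j\le K$ and $\chi_k\Psi_k\ge(\chi_k'\Psi_k)^2/6\ge1/96$. Note that $w_{j-1},w_j,w_{j+1}\le2$. By (13), $q_j\le384\delta\le1/4$. As the leaf is inactive, we must have $j\le K-2$.

It follows that $\Psi_j,\Psi_{j+1}\ge e^{-16}/8$. Applying (13) at $j-1$ and $j+1$ gives $\chi_jq_{j-1}\le C\delta$ and $\chi_{j+1}q_{j+1}\le C\delta$. By (12), for both $k=j$ and $k=j+1$,

$$\big(\chi_k'(2-\Psi_k)\big)^2\le6\chi_k(2-\Psi_k)\le C\delta.$$

Hence $\chi_j'\Psi_j+\chi_{j+1}'\Psi_{j+1}\ge2-C\sqrt\delta$, contradicting (14). ∎

**Lemma 7** (Derivative bounds). *For $s\in\{\pm1\}^{\mathcal V}$, let $R_s=\sum_vs_vh_v$. Then*

$$\|\nabla R_s\|\le CK^{1/4},\qquad\|\nabla U\|\le CK^{1/2},\qquad\|\nabla^2R_s\|+\|\nabla^2U\|\le C.$$

*Proof:* Put $p_k=(1+(x_0-k)^2)^{1/2}$. Consecutive values of $p_k$ are within a factor of two, and

$$\sum_{k=1}^Kp_k^{-1/2}\le CK^{1/2},\qquad\sum_{k=1}^Kp_k^{-3/4}\le CK^{1/4},\qquad\sum_{k=1}^Kp_k^{-3/2}\le C.\tag{15}$$

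Fix a level-$k$ node and view $\Psi(q_{v^-},q_v)$ as a function of $y=(y_{k-1},y_k)$, or of $y_1$ alone if $k=1$. Gaussian decay and the compact support of $\psi$ give, in every dimension,

$$(1+\|y\|)^2\big(\|\nabla_y\Psi\|+\|\nabla_y^2\Psi\|\big)\le C.$$

Let $\partial_0$ denote differentiation in $x_0$, and let $\nabla'$ denote the gradient in the other blocks. We have $1/w_k=p_k^{-1/4}$ and $|\partial_0^j(1/w_k)|\le Cp_k^{-j}/w_k$ for $j=1,2$. Also, $\chi'$ and $\chi''$ vanish at $x_0-k$ unless $p_k\le\sqrt5$. The chain rule yields

$$\|\nabla'h_v\|\le Cp_k^{-1/4},\qquad|\partial_0h_v|+\|\partial_0\nabla'h_v\|\le Cp_k^{-1},\qquad|\partial_0^2h_v|\le Cp_k^{-2},\qquad\|\nabla'^2h_v\|\le C.$$

At most three nodes per level contribute, and each block occurs in at most two levels. Hence $\|\nabla'R_s\|^2\le C\sum_kp_k^{-1/2}$ and $\|\partial_0\nabla'R_s\|^2\le C\sum_kp_k^{-2}$. The matrix $\nabla'^2R_s$ is block tridiagonal with bounded blocks. Summing the pure clock derivatives and using (15) gives the bounds on $R_s$.

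The $k$th penalty in $U$ vanishes unless $\|x_k\|\ge2$, so its first two derivatives in $x_k$ are bounded. Its clock derivative and its mixed derivative are at most $|w_k'|\le Cp_k^{-3/4}$. Its second clock derivative is at most $(w_k')^2+|w''(x_0-k)|\le Cp_k^{-3/2}$. Since $U_0'$ and $U_0''$ are bounded, (15) gives the bounds on $U$. ∎

**Step 2: Realization as an IRL problem.** The actions are $\pm1$. The states are the sign vectors $s\in\{\pm1\}^{\mathcal V}$ and one extra state $\circ$. At every time, independently of the past, the state is $\circ$ with probability $1/2$ and is a uniform sign vector otherwise. This chain is ergodic under every policy.

The reward is $r_\theta(s,a)=af_s(\theta)$. Actions do not affect future states, so $\pi_\theta(a|s)=e^{af_s}/(2\cosh f_s)$. For a small absolute constant $\lambda\in(0,1]$, set

$$x=\lambda K^{1/4}\theta,\qquad f_s(\theta)=K^{-1/2}R_s(x)\quad(s\ne\circ).$$

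Split the levels into $2M$ consecutive segments of length $\ell$. For $\lfloor N/2\rfloor$ clients, let $E_i$ consist of the path nodes $b_k$ in odd segments. For another $\lfloor N/2\rfloor$ clients, use the even segments. A remaining client has $E_i=\emptyset$.

Expert $i$ plays $+1$ at $\circ$. Elsewhere it plays the sign of $\sum_{v\in E_i}s_v$, breaking ties by a fair coin. Assumption 1 holds.

Let $n=K/2$, and let $S_n$ be a sum of $n$ independent signs. By symmetry, $\mathbb E[as_v\mid s\ne\circ]$ equals $\mathbb E|S_n|/n$ for $v\in E_i$ and is zero otherwise. The second and fourth moments of $S_n$ give $\sqrt{n/3}\le\mathbb E|S_n|\le\sqrt n$. Therefore

$$\omega:=\frac{\lfloor N/2\rfloor}N\cdot\frac{\mathbb E|S_n|}{n\sqrt K}\in\left[\frac1{4K},\frac1K\right].$$

The state $\circ$ will cancel the normalizing term and supply $U$. With $s$ a uniform sign vector, define

$$Z=\mathbb E_s\log\cosh f_s+\omega U-9,\qquad f_\circ=\tfrac12\big(Z-\log(1-e^Z)\big).$$

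Since $\mathbb E_s\log\cosh f_s\le\frac1{2K}\sum_vh_v^2\le6$, we have $Z\le-1$. Thus $f_\circ$ is well defined and $\log\pi_\theta(+1|\circ)=Z$. Neither the MDP nor the reward model depends on $b$. Substitution gives

$$L(\theta)=\frac H2\big(\omega\Phi_b(x)-9-\log2\big).$$

As $\Phi_b(0)=0$, we have $L(0)\ge-5H$.

By Lemma 7, the first two $\theta$-derivatives of $\omega U$ and of every $f_s$ with $s\ne\circ$ are at most $C\lambda$. The function $\log\cosh$ has bounded first and second derivatives, as does the map $Z\mapsto f_\circ$ on $(-\infty,-1]$. So the same bounds hold for $f_\circ$, and a small $\lambda$ ensures Assumption 2 with $L_r=L_g=1$. By Lemma 6,

$$\|\nabla L(\theta)\|\ge\frac{c_0\lambda H}{8K^{3/4}}\quad\text{whenever the leaf }b\text{ is inactive.}\tag{16}$$

**Step 3: One segment per round.** Draw $b$ uniformly. For a query of client $i$, let $I$ be the set of nodes of $E_i$ that are active at one of the two queried points.

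The law of the answer depends on $b$ only through $I$. Indeed, the exact values involve $E_i$ only through $\sum_{v\in E_i}h_v$ and its gradient. The sampled gradients involve only the indicators $\mathbf 1\{s_t=\circ\}$ and the products $a_ts_{t,v}$ for active $v$. These can be generated from $I$, with $|E_i|-|I|$ fresh signs completing each majority vote. We may thus write the answer as a fixed function of the client, the query, $I$ and an independent seed.

Consider a modified run with the same seeds, in which nodes beyond segment $m$ are deleted from $I$ during round $m=1,\dots,M$. The two runs agree until the first deletion.

In round $m$ of the modified run, take a client with $E_i\ne\emptyset$. Let $j\in\{m-1,m\}$ have the parity of its segments. Everything this client has seen depends on $b$ only through the first $j\ell$ bits. Its nodes beyond segment $m$ have levels $k>(j+1)\ell$. At most three nodes per level are active, so a queried point activates one of these nodes with probability at most

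$$\sum_{k>(j+1)\ell}3\cdot2^{-(k-j\ell)}=3\cdot2^{-\ell}.$$

The modified output depends only on the first $M\ell$ bits. It therefore activates the leaf with probability at most $3\cdot2^{-\ell}$.

There are at most $2NMT$ queried points, and $3(2NMT+1)2^{-\ell}\le1/2$. With probability at least $1/2$, the two runs agree and the leaf is inactive at the output. By (16), $\mathbb E\|\nabla L(\hat\theta)\|^2\ge c_0^2\lambda^2H^2K^{-3/2}/128$ on average over $b$, and hence for some $b$. This proves Theorem 2. ∎

## V. Evaluations

Our evaluation is analytical. For fixed $N$ and $T$ and for $\sigma$ near one, (2) would be smaller than the bound of Theorem 1. The following example shows that (2) fails in that range.

**Proposition 1.** *For every $\sigma\in(1/2,1)$ and fixed $T\ge2$, there is an instance satisfying the assumptions of [1] on which F-ML-IRL violates (2).*

*Proof:* Choose $\kappa>0$ with $(1-\sigma)(1+\kappa)<\sigma$. Take one state and actions $\{0,1\}$, with every expert always playing $1$. Let $r_\theta(0)=0$. Let $r_\theta(1)=\kappa\log(1+\theta)$ for $\theta\ge0$ and $r_\theta(1)=\kappa\theta$ otherwise. Start from $\theta=0$.

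F-ML-IRL takes steps of size $\alpha_0(mT+k)^{-\sigma}$, where the first step may be given any finite positive size. Its directions are $\tau^E[\nabla r_\theta]-\tau^A[\nabla r_\theta]$, which lie in $[0,\kappa H/(1+\theta)]$. The iterates therefore stay nonnegative, and each step raises $(1+\theta)^2$ by at most a constant times its step size.

Averaging does not increase the largest iterate. Thus $(1+\theta)^2=\mathcal O(M^{1-\sigma})$ throughout the first $M$ rounds. On the other hand,

$$L'(\theta)=\frac{\kappa H}{(1+\theta)(1+(1+\theta)^\kappa)}\ge\frac{\kappa H}{2(1+\theta)^{1+\kappa}}.$$

Every squared gradient in the average is therefore $\Omega(M^{-(1-\sigma)(1+\kappa)})$, whereas (2) is $\mathcal O(M^{-\sigma})$. ∎

The discrepancy comes from the function-gap term in [1, Eq. (66)], which has order $(MT)^{\sigma-1}$ and is missing from (2). Table I accordingly uses $\sigma=1/2$.

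**TABLE I.** Order of the number of rounds needed for $\mathbb E\|\nabla L\|^2\le\epsilon$, with $T$ chosen freely. Constants independent of $\epsilon$ are omitted, except $\zeta$.

| Method | Setting | Rounds |
|---|---|---|
| F-ML-IRL [1] | IRL, finite ergodic MDP | $\epsilon^{-1}$ |
| SimFBO [19], FedBiOAcc [20] | Strongly convex lower level | $\epsilon^{-1}$ |
| BVR-L-SGD [10], CE-LSGD [11] | Single level, Hessian dissimilarity $\zeta$ | $\zeta\epsilon^{-1}$ |
| **PE-IRL (Theorem 1)** | IRL, arbitrary experts | $\epsilon^{-2/3}$ |
| **Lower bound (Theorem 2)** | IRL, polynomially many queries | $\epsilon^{-2/3}/\log(1/\epsilon)$ |

The rate (4) matches or improves on our first term only when $\zeta=\mathcal O(M^{-1/2})$. Under Assumption 2 alone, $\zeta$ can be of constant order.

## VI. Conclusions

A proxy expert trained on the server's own prediction errors reduces the round complexity of federated maximum-likelihood IRL from $\mathcal O(\epsilon^{-1})$ to $\mathcal O(\epsilon^{-2/3})$. The exponent is optimal for first-order protocols with polynomially many queries.

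The lower bound uses very large state and parameter spaces, so it does not exclude faster methods in small dimension. We do not claim that the two $T$-dependent terms of Theorem 1, or its powers of $H$, are optimal. As in [1], Bellman expectations are exact, and keeping data local is not a formal privacy guarantee. Extending the rate to learned critics and to differentially private replies remains open.
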